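\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\Kr}{K_{\rho}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}

\title{\textbf{A Short Analysis of Gradient Descent with Learning Rate Warmup}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Ge, Pan, An and Zhang explained learning rate warmup through convergence
bounds for gradient descent (GD) on losses whose Hessian is controlled by the
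suboptimality gap. Their proof first builds a ball on which the loss is smooth,
using a Gr\"onwall inequality and a gradient bound, and then keeps each step
inside it. We show that no ball is needed. Until the loss rises above its current
value, the current Hessian bound remains valid, and Taylor's formula shows that it
cannot rise within one step. This classical continuity argument proves their main
theorem in a few lines, for every exponent and for larger learning rates, and
gives their convex rates as well. We also replace the three cases of their lower
bound by one construction, which works for every exponent and every schedule.
\end{abstract}

\section{Introduction}
Consider the problem
\begin{align*}
    \min_{\bw\in\RR^d} f(\bw),
\end{align*}
where $f$ is a possibly nonconvex training loss with finite infimum $f^\star$.
Gradient methods for this problem are often run with \emph{warmup}, in which the
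learning rate starts small and then grows~\citep{goyal2017accurate}.
\citet{liu2025theoretical} account for this practice by assuming
$\Norm{\nabla^2 f}\le K_0+\Kr(f-f^\star)^\rho$, so that larger steps become safe
as the loss falls. Their main theorem (Theorem~1 there) shows that GD with an
increasing, loss-dependent learning rate decreases the gap
$\Delta_t=f(\bw_t)-f^\star$ at every step and satisfies
\begin{align*}
    \min_{t<T}\Norm{\nabla f(\bw_t)}^2
    =\cO\left(\frac{K_0\Delta_0}{T}
    +\frac{\Kr\Delta_0\sum_{t<T}\Delta_t^\rho}{T^2}\right).
\end{align*}
For a constant learning rate, each $\Delta_t$ in this bound is replaced by
$\Delta_0$.

The difficulty in the proof is a circularity. To bound the loss after a step one
needs the Hessian along the step, and to bound that Hessian one needs the loss.
\citet{liu2025theoretical} resolve this by estimating how fast the loss can grow
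in every direction. They use a Gr\"onwall inequality, an implicit radius of
smoothness, a bound on the gradient, and an explicit radius (their Lemmas 3, 4, 5
and 2). They then check, in two regimes, that the step is shorter than the radius.

However, GD moves in only one direction, and in that direction the loss starts by
decreasing. It is enough to follow the step for as long as the loss does not
exceed its starting value. On that stretch the assumption bounds the Hessian
directly, so no growth estimate is required.

The paper contains the following.
\begin{enumerate}
    \item We prove the main theorem of \citet{liu2025theoretical} from one use of
    Taylor's formula (Lemma~\ref{lem:descent}) and a telescoping sum
    (Theorem~\ref{thm:GD}). The whole proof is in Appendices~\ref{apx:descent}
    and~\ref{apx:GD}. It covers their learning rates and all others up to
    $1/(K_0+\Kr\Delta_t^\rho)$.
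    \item We give short proofs of their two other results on GD. The convex rates
    follow from the same lemma, without local co-coercivity
    (Theorem~\ref{thm:convex}). The lower bound, which they prove for $\rho=1$
    and non-increasing schedules, follows from one explicit function and holds
    without either restriction (Theorem~\ref{thm:lower}).
\end{enumerate}
No proof below relies on a cited result.

\section{Related Work}
\paragraph{Warmup and generalized smoothness.}
\citet{zhang2020gradient} and \citet{li2023convex} let the Hessian bound grow with
the gradient norm. Bounds that are affine in the loss, which is the case $\rho=1$,
were used by \citet{vaswani2025armijo} to study line search and by
\citet{alimisis2025warmup} to study warmup. \citet{riabinin2026warmup} derive
warmup for norm-constrained optimizers from a related Lipschitz condition, which
they impose on all pairs of points.

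\paragraph{Convergence under generalized smoothness.}
Other analyses of this function class also pass through a ball. For an arbitrary
non-decreasing Hessian bound, \citet{cao2025escaping} bound the gradient, deduce a
radius on which the loss rises by at most one, and keep the step within that
radius. For $\rho=1$, \citet{vaswani2026steepest} prove a gradient bound, an
exponential growth bound, and then a quadratic upper bound on a ball.
\citet[Appendix C.4]{lobanov2026avoiding} work with such a local bound and verify
that the warmup step stays in its range. These estimates hold in all directions,
which is useful for stochastic and preconditioned methods. Our point is that GD
needs none of them.

\paragraph{Descent on level sets.}
The technique in Lemma~\ref{lem:descent} is old. Analyses of steepest descent that
assume smoothness only on the initial sublevel set go back to
\citet{goldstein1962cauchy} and \citet{armijo1966minimization}. For the logistic
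and exponential risks, \citet[Lemma 3.4]{ji2018risk} prove a descent inequality
whose smoothness constant is the current risk. What we add is the observation that
the level-set argument, restarted at each iterate, replaces all the local
smoothness estimates in the warmup theorem. The summations that follow it are
standard and appear in \citet{liu2025theoretical}; see also
\citet{alimisis2025warmup} for the convex rate when $\rho\ge1$.

\paragraph{Lower bounds.}
Building a one-dimensional hard function along the trajectory is a known
device~\citep{cartis2010complexity}, as is returning the same derivative at every
query~\citep{chewi2023complexity}. The idea of wasting a long step on a full
period of a sine wave comes from \citet{liu2025theoretical}. They distinguish
three kinds of schedules and join the waves to a shallow slope by a quartic
polynomial. We instead let the number of periods be proportional to the learning
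rate, rounded down. Zero periods give the shallow slope, so one formula serves all
steps.

\section{The Generalized Smoothness Assumption}\label{sec:smoothness}

\subsection{The Function Class}
Given $\rho>0$ and $K_0,\Kr\ge0$, write
\begin{align*}
    \ell(u):=K_0+\Kr u^\rho,\qquad u\ge0.
\end{align*}

\begin{definition}[\citealp{liu2025theoretical}]\label{def:smooth}
    A twice differentiable $f:\RR^d\to\RR$ with $f^\star:=\inf f>-\infty$ is
    $(\rho,K_0,\Kr)$-smooth if
    $\Norm{\nabla^2 f(\bw)}\le\ell\left(f(\bw)-f^\star\right)$ for every
    $\bw\in\RR^d$.
\end{definition}

\subsection{A Descent Property of the Generalized Smoothness}
Along the negative gradient, such a function obeys the usual descent inequality,
with the Hessian bound at the starting point as its smoothness constant.

\begin{lemma}\label{lem:descent}
    Let $f$ be $(\rho,K_0,\Kr)$-smooth, let $\bx\in\RR^d$, and put
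    $L=\ell(f(\bx)-f^\star)$. If $\eta>0$ and $\eta L\le2$, then
    \begin{align*}
        f\left(\bx-\eta\nabla f(\bx)\right)
        \le f(\bx)-\eta\left(1-\frac{\eta L}{2}\right)\Norm{\nabla f(\bx)}^2.
    \end{align*}
\end{lemma}

The proof, in Appendix~\ref{apx:descent}, uses nothing about $\ell$ except that it
is non-decreasing, and it does not require a continuous Hessian. The constants are
sharp, since equality holds for $f(x)=K_0x^2/2$ with $\Kr=0$.

\section{Theory of GD}\label{sec:GD}
We now study the iteration
\begin{align*}
    \bw_{t+1}=\bw_t-\eta_t\nabla f(\bw_t),
\end{align*}
and keep the notation $\Delta_t=f(\bw_t)-f^\star$.

\begin{assumption}\label{ass:smooth}
    The loss $f$ is bounded below and $(\rho,K_0,\Kr)$-smooth.
\end{assumption}

The two schedules of \citet{liu2025theoretical} are
\begin{align*}
    \text{warmup: }\ \eta_t=\frac{c}{h(\Delta_t)},\qquad
    \text{constant: }\ \eta_t=\eta=\frac{c}{h(\Delta_0)},\qquad
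    \text{where } h(u):=\max\left\{K_0,\,3^\rho\Kr u^\rho\right\}.
\end{align*}
They take $c=1/(4\sqrt2+4)$ in the nonconvex case and $c=1/(8\sqrt2+8)$ in the
convex case. Both values are below $1/4$. Note that
\begin{align}\label{eq:lh}
    \ell(u)\le 2h(u).
\end{align}
If $\ell(\Delta_t)=0$, or equivalently $h(\Delta_t)=0$, then either $\Delta_t=0$
or $f$ is affine and hence constant. In both cases $\bw_t$ is a global minimizer
and the run ends, so we take these quantities to be positive.

\subsection{Upper Bounds}
We begin with the main theorem, which does not assume convexity.

\begin{theorem}\label{thm:GD}
    Let Assumption~\ref{ass:smooth} hold, and run GD with
    $0<\eta_t\le1/\ell(\Delta_t)$. Then $\Delta_{t+1}\le\Delta_t$ for all $t$,
    and for every $T\ge1$,
    \begin{align}\label{eq:general}
        \min_{t<T}\Norm{\nabla f(\bw_t)}^2\le\frac{2\Delta_0}{\sum_{t<T}\eta_t}.
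    \end{align}
    For $0<c\le1/2$, both schedules meet this condition on $\eta_t$. The right
    side of \eqref{eq:general} is then at most
    \begin{align}
        \frac2c\left(\frac{K_0\Delta_0}{T}
        +\frac{3^\rho\Kr\Delta_0\sum_{t<T}\Delta_t^\rho}{T^2}\right)
        &\qquad\text{with warmup,}\label{eq:warm}\\
        \frac2c\cdot\frac{K_0\Delta_0+3^\rho\Kr\Delta_0^{\rho+1}}{T}
        &\qquad\text{with the constant learning rate.}\label{eq:const}
    \end{align}
\end{theorem}

Taking $c=1/(4\sqrt2+4)$ gives every assertion of Theorem~1 of
\citet{liu2025theoretical}. Because the gaps do not increase, the first schedule
is non-decreasing and \eqref{eq:warm} never exceeds \eqref{eq:const}. The largest
allowed choice, $\eta_t=1/\ell(\Delta_t)$, is more than $4.8$ times their learning
rate at the same gap. For this choice the same proof gives \eqref{eq:warm} without
the factors $1/c$ and $3^\rho$.

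Convexity forces the gaps to shrink, which makes the gain from warmup explicit.

\begin{theorem}\label{thm:convex}
    Let Assumption~\ref{ass:smooth} hold, and let $f$ be convex with a minimizer
    $\bw^\star$. Take $0<c\le1/4$, and put $D_0=\Norm{\bw_0-\bw^\star}$,
    $A=K_0D_0^2/c$ and $B=3^\rho\Kr D_0^2/c$. Both schedules give
    $\Delta_{t+1}\le\Delta_t$. For $T\ge1$, warmup gives
    \begin{align*}
        \Delta_{T-1}\le
        \begin{cases}
            \max\left\{A/T,\ (B/T)^{1/(1-\rho)}\right\} & \text{if }\rho<1,\\[2pt]
            A/T & \text{if }\rho\ge1\text{ and }T>B\Delta_0^{\rho-1},
        \end{cases}
    \end{align*}
    and the constant learning rate gives
    $\Delta_{T-1}\le\max\{A,B\Delta_0^\rho\}/T$.
\end{theorem}

For fixed $c$ and $\rho$, the numbers of iterations that suffice to reach a gap of
$\epsilon$ are therefore
\begin{align*}
    \cO\left(\frac{K_0D_0^2}{\epsilon}
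    +\frac{\Kr D_0^2\Delta_0^{\max\{0,\rho-1\}}}{\epsilon^{\max\{0,1-\rho\}}}\right)
    \ \text{ with warmup},\qquad
    \cO\left(\frac{K_0D_0^2+\Kr D_0^2\Delta_0^\rho}{\epsilon}\right)
    \ \text{ without it}.
\end{align*}
These are the complexities that \citet{liu2025theoretical} draw from their
Theorem~2.\footnote{For $\rho\ge1$ we state the alternative with which their proof
ends. The warmup formula displayed in their Theorem~2 appears to be misprinted in
this range. Its exponent is undefined at $\rho=1$. At $\rho=2$ and $T=1$ it reads
$\Delta_0=\cO(K_0D_0^2+K_2D_0^2\Delta_0)$, which fails for the
$(2,2\lambda,1/\lambda)$-smooth function $\lambda(\cosh x-1)$ when first $\lambda$
and then $D_0$ tends to infinity.}
When $\rho\ge1$, warmup removes a factor $\Delta_0/\epsilon$ from the $\Kr$ term,
which is the acceleration they report.

\subsection{Lower Bound of GD}
By a \emph{learning rate rule} we mean any deterministic choice of $\eta_t\ge0$
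from the history $(w_s,f(w_s),f'(w_s))_{s\le t}$. This includes every sequence
fixed in advance, monotone or not. On functions with $f^\star=0$ it also includes
the warmup schedule.

\begin{theorem}\label{thm:lower}
    Let $\rho,\Delta,\epsilon>0$, $\Kr\ge0$ and $K_0\ge\epsilon^2/\Delta$. For
    every learning rate rule there is a $(\rho,K_0,\Kr)$-smooth $f\in C^2(\RR)$,
    with $f^\star=0$ and $f(0)=8\Delta$, on which GD started at $w_0=0$ has
    \begin{align*}
        |f'(w_t)|=2\epsilon\qquad\text{for all }\
        t\le\frac{K_0\Delta+\Kr\Delta^{\rho+1}}{2\pi\epsilon^2}.
    \end{align*}
\end{theorem}

With the parameters $(1,\epsilon\sqrt{K_1},4\pi K_1)$, GD needs more than
$2K_1\Delta^2/\epsilon^2$ iterations to reach $|f'|\le\epsilon$. This is Theorem~3
of \citet{liu2025theoretical}. Here our condition on $K_0$ says exactly that
$K_1\Delta^2/\epsilon^2\ge1$, so it covers the whole range in which their bound is
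at least one iteration.

Theorem~\ref{thm:lower} matches \eqref{eq:const} for every $\rho$, up to a factor
depending only on $\rho$ and $c$. Since it applies to warmup too, the worst
nonconvex case does not distinguish the two schedules. The hard function keeps all
the gaps comparable to $\Delta_0$, whereas \eqref{eq:warm} improves on
\eqref{eq:const} substantially only on runs where the gap falls well below
$\Delta_0$.

\section{Conclusion}
The warmup guarantees for GD follow from one fact: the Hessian bound at the
current iterate stays valid along the whole gradient step. This removes the growth
estimates, gradient bounds and radii from the proof of the main theorem, and it
allows larger learning rates. Our argument is limited to descent directions. A
stochastic gradient can point uphill, and we have not reproved the theorems of
\citet{liu2025theoretical} on SGD.

\begin{thebibliography}{99}

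\bibitem[Alimisis et~al.(2025)]{alimisis2025warmup}
Foivos Alimisis, Rustem Islamov, and Aurelien Lucchi.
\newblock Why do we need warm-up? A theoretical perspective.
\newblock \emph{arXiv:2510.03164}, 2025.

\bibitem[Armijo(1966)]{armijo1966minimization}
Larry Armijo.
\newblock Minimization of functions having Lipschitz continuous first partial
derivatives.
\newblock \emph{Pacific Journal of Mathematics}, 16(1):1--3, 1966.

\bibitem[Cao et~al.(2025)]{cao2025escaping}
Daniel~Yiming Cao, August~Y. Chen, Karthik Sridharan, and Benjamin Tang.
\newblock Efficiently escaping saddle points under generalized smoothness via
self-bounding regularity.
\newblock \emph{arXiv:2503.04712}, 2025.

\bibitem[Cartis et~al.(2010)]{cartis2010complexity}
Coralia Cartis, Nicholas I.~M. Gould, and Philippe~L. Toint.
\newblock On the complexity of steepest descent, Newton's and regularized Newton's
methods for nonconvex unconstrained optimization problems.
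\newblock \emph{SIAM Journal on Optimization}, 20(6):2833--2852, 2010.

\bibitem[Chewi et~al.(2023)]{chewi2023complexity}
Sinho Chewi, S\'ebastien Bubeck, and Adil Salim.
\newblock On the complexity of finding stationary points of smooth functions in
one dimension.
\newblock In \emph{Algorithmic Learning Theory}, PMLR 201, pages 358--374, 2023.

\bibitem[Goldstein(1962)]{goldstein1962cauchy}
Allen~A. Goldstein.
\newblock Cauchy's method of minimization.
\newblock \emph{Numerische Mathematik}, 4:146--150, 1962.

\bibitem[Goyal et~al.(2017)]{goyal2017accurate}
Priya Goyal, Piotr Doll\'ar, Ross Girshick, et~al.
\newblock Accurate, large minibatch SGD: Training ImageNet in 1 hour.
\newblock \emph{arXiv:1706.02677}, 2017.

\bibitem[Ji and Telgarsky(2018)]{ji2018risk}
Ziwei Ji and Matus Telgarsky.
\newblock Risk and parameter convergence of logistic regression.
\newblock \emph{arXiv:1803.07300}, 2018.

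\bibitem[Li et~al.(2023)]{li2023convex}
Haochuan Li, Jian Qian, Yi~Tian, Alexander Rakhlin, and Ali Jadbabaie.
\newblock Convex and non-convex optimization under generalized smoothness.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Liu et~al.(2025)]{liu2025theoretical}
Yuxing Liu, Yuze Ge, Rui Pan, Kang An, and Tong Zhang.
\newblock Theoretical analysis on how learning rate warmup accelerates
convergence.
\newblock \emph{arXiv:2509.07972}, 2025.

\bibitem[Lobanov and Koloskova(2026)]{lobanov2026avoiding}
Aleksandr Lobanov and Anastasia Koloskova.
\newblock Avoiding bias in clipped SGD for overparameterized models under
generalized smoothness.
\newblock \emph{arXiv:2605.14800}, 2026.

\bibitem[Riabinin et~al.(2026)]{riabinin2026warmup}
Artem Riabinin, Andrey Veprikov, Arman Bolatov, Martin Tak\'a\v{c}, and Aleksandr
Beznosikov.
\newblock Where does warm-up come from? Adaptive scheduling for norm-constrained
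optimizers.
\newblock \emph{arXiv:2602.05813}, 2026.

\bibitem[Vaswani and Babanezhad(2025)]{vaswani2025armijo}
Sharan Vaswani and Reza Babanezhad.
\newblock Armijo line-search can make (stochastic) gradient descent provably
faster.
\newblock \emph{arXiv:2503.00229}, 2025.

\bibitem[Vaswani et~al.(2026)]{vaswani2026steepest}
Sharan Vaswani, Yifan Sun, and Reza Babanezhad.
\newblock Convergence of steepest descent and Adam under non-uniform smoothness.
\newblock \emph{arXiv:2605.30648}, 2026.

\bibitem[Zhang et~al.(2020)]{zhang2020gradient}
Jingzhao Zhang, Tianxing He, Suvrit Sra, and Ali Jadbabaie.
\newblock Why gradient clipping accelerates training: A theoretical justification
for adaptivity.
\newblock In \emph{International Conference on Learning Representations}, 2020.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:smoothness}}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{apx:descent}
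\begin{proof}
We may assume $\bg:=\nabla f(\bx)\ne0$. Put $\varphi(s)=f(\bx-s\bg)$, and let
$\tau$ be the largest number in $[0,\eta]$ such that $\varphi\le\varphi(0)$ on
$[0,\tau]$. It exists by continuity, and it is positive because
$\varphi'(0)=-\Norm{\bg}^2<0$. Since $\ell$ is non-decreasing,
Definition~\ref{def:smooth} gives $\varphi''\le L\Norm{\bg}^2$ on $[0,\tau]$. By
Taylor's formula with Lagrange remainder,
\begin{align*}
    \varphi(\tau)\le\varphi(0)-\tau\left(1-\frac{\tau L}{2}\right)\Norm{\bg}^2.
\end{align*}
If $\tau<\eta$, then $\tau L<2$, so $\varphi(\tau)<\varphi(0)$ and by continuity
$\tau$ could be increased. Hence $\tau=\eta$.
\end{proof}

\section{Proofs for Section~\ref{sec:GD}}
Write $\bg_t=\nabla f(\bw_t)$.

\subsection{Proof of Theorem~\ref{thm:GD}}\label{apx:GD}
\begin{proof}
Whenever $\eta_t\ell(\Delta_t)\le1$, Lemma~\ref{lem:descent} gives
\begin{align*}
    \Delta_{t+1}\le\Delta_t-\frac{\eta_t}{2}\Norm{\bg_t}^2.
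\end{align*}
So the gaps do not increase, and summing gives
$\sum_{t<T}\eta_t\Norm{\bg_t}^2\le2\Delta_0$, which implies \eqref{eq:general}.

By \eqref{eq:lh}, the warmup schedule has $\eta_t\ell(\Delta_t)\le2c\le1$. The
constant schedule has the same property whenever $\Delta_t\le\Delta_0$, and hence
for all $t$ by induction. Finally, Cauchy--Schwarz gives
\begin{align*}
    \frac{2\Delta_0}{\sum_{t<T}\eta_t}\le\frac{2\Delta_0}{T^2}\sum_{t<T}\frac1{\eta_t},
\end{align*}
and \eqref{eq:warm} and \eqref{eq:const} follow from
$h(u)\le K_0+3^\rho\Kr u^\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
By the preceding proof, both schedules have non-increasing gaps and
$\eta_t\ell(\Delta_t)\le2c\le1/2$. By Lemma~\ref{lem:descent}, a step from $\bw_t$
with learning rate $1/\ell(\Delta_t)$ would lower $f$ by at least
$\Norm{\bg_t}^2/(2\ell(\Delta_t))$. It cannot lower $f$ by more than $\Delta_t$,
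so $\eta_t\Norm{\bg_t}^2\le2\eta_t\ell(\Delta_t)\Delta_t\le\Delta_t$. Convexity
gives $\langle\bg_t,\bw_t-\bw^\star\rangle\ge\Delta_t$, and therefore
\begin{align*}
    \Norm{\bw_{t+1}-\bw^\star}^2
    \le\Norm{\bw_t-\bw^\star}^2-2\eta_t\Delta_t+\eta_t^2\Norm{\bg_t}^2
    \le\Norm{\bw_t-\bw^\star}^2-\eta_t\Delta_t.
\end{align*}
Summing shows that some $t<T$ has $\eta_t\Delta_t\le D_0^2/T$. Since
$\Delta_{T-1}\le\Delta_t$, it suffices to bound this $\Delta_t$.

For the constant learning rate, the inequality reads
$T\Delta_t\le\max\{A,B\Delta_0^\rho\}$, as claimed. For warmup it reads
$T\Delta_t\le\max\{A,B\Delta_t^\rho\}$. Thus either $\Delta_t\le A/T$, or
$\Delta_t>0$ and $T\le B\Delta_t^{\rho-1}$. If $\rho<1$, the second alternative
says $\Delta_t\le(B/T)^{1/(1-\rho)}$. If $\rho\ge1$, it implies
$T\le B\Delta_0^{\rho-1}$, which is excluded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
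\begin{proof}
Put $\gamma=2\epsilon$, $L=\ell(\Delta)/(2\pi)$ and
$T=\lfloor L\Delta/\epsilon^2\rfloor$. We build $f$ from left to right, with
$f'=-\gamma$ and $f''=0$ at each of $w_0,\dots,w_T$, so that the pieces join to
form a $C^2$ function. Start with $f(x)=8\Delta-\gamma x$ for $x\le w_0=0$.

Suppose $t<T$ and $f$ is defined up to $w_t$. The rule then determines $\eta_t$,
and $w_{t+1}=w_t+\gamma\eta_t$. If $\eta_t=0$ there is nothing to add. Otherwise
extend $f$ continuously to $[w_t,w_{t+1}]$ by
\begin{align*}
    f'(x)=-\gamma\cos\left(\omega_t(x-w_t)\right),\qquad
    \omega_t=\frac{2\pi n_t}{\gamma\eta_t},\qquad n_t=\lfloor L\eta_t\rfloor.
\end{align*}
The phase runs from $0$ to $2\pi n_t$, so $f'=-\gamma$ and $f''=0$ at both ends.
On this piece,
\begin{align*}
    |f''|\le\gamma\omega_t\le2\pi L=\ell(\Delta)
    \qquad\text{and}\qquad f\ge f(w_t)-\gamma^2/L.
\end{align*}
To see the second bound, note that if $n_t=0$, the piece has slope $-\gamma$ and
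length $\gamma\eta_t<\gamma/L$. If $n_t\ge1$, then $L\eta_t<2n_t$, and $f-f(w_t)$
is a sine wave of amplitude $\gamma/\omega_t<\gamma^2/(\pi L)$. It follows that
$f\ge8\Delta-T\gamma^2/L\ge4\Delta$ on $(-\infty,w_T]$.

Finally, let $a=f(w_T)\ge4\Delta$ and set
\begin{align*}
    f(x)=a-a\sin\left(\gamma(x-w_T)/a\right),\qquad x\ge w_T.
\end{align*}
This piece starts with value $a$, slope $-\gamma$ and second derivative $0$. Its
minimum is $0$, so $f^\star=0$. To the right of $w_T$ we have
$|f''|\le\gamma^2/a\le\epsilon^2/\Delta\le K_0$. To the left of $w_T$ we have
$|f''|\le\ell(\Delta)\le\ell(f-f^\star)$. Hence $f$ is $(\rho,K_0,\Kr)$-smooth. By
construction GD visits $w_0,\dots,w_T$, and $|f'|=2\epsilon$ at each of these
points.
\end{proof}

\end{document}
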